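# Pooled Minner: Unbiased and Asymptotically Optimal Similarity Estimation on MinHashed Databases

Claude

*Autonomous unpublished manuscript*

A MinHashed database keeps $K$ elements of each stored set $Y$, while a query set $X$ is known in full. The Minner paper [1] exploits this asymmetry by maximum likelihood, and obtains an asymptotic variance of order $1/K$.

We show that the same sketches allow the variance to be multiplied by $\tau/(e^\tau-1)$, where $\tau=K/|Y|$, and that this can be done with an exactly unbiased estimator. We also prove a local minimax lower bound with the same leading constant, valid for all estimators. These two results assume that $Y$ fills at most half of the universe. They hold in the limit where the error in $|X\cap Y|$ is large compared with one element, and small compared with each part of the Venn diagram. They rest on a closed-form unbiased estimator of $|X\cap Y|$, whose variance we bound for every $K\ge3$.

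As in [1], the hash functions are fully random, set sizes are stored, and the sketches are left untouched.

Additional Key Words and Phrases: minhash, asymmetric estimation, sampling without replacement, minimax bounds

## 1 INTRODUCTION

MinHash [3] is a standard way to store a large collection of sets in little space. Given independent, fully random functions $h_1,\dots,h_K:[u]\to[0,1]$, a nonempty set $Y\subseteq[u]$ is represented by its size and the elements
$$y_k=\arg\min_{y\in Y}h_k(y),\qquad k=1,\dots,K.$$
For a query $X$, write $n_x=|X|$, $n=|Y|$, $n_+=n_x+n$ and $v=|X\cap Y|$. The Jaccard similarity is $j=\phi(v)$, where $\phi(z)=z/(n_+-z)$. The classical estimator sketches $X$ too and counts collisions, which gives variance $j(1-j)/K$.

The Minner paper [1] keeps $X$ unsketched. Its main result (Proposition 2) gives the asymptotic variance of its maximum likelihood estimator (MLE) as
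$$\frac{j(1+j)^3\,n\,(n-jn_x)(n_x-jn)}{n_+\left((1+j)^2n_xn-j^2n_+^2\right)K}.\tag{1}$$
The derivation treats $v$ as continuous and $u$ as very large. To shorten the formula, put $\tau=K/n$ and
$$H=\left(\frac1v+\frac1{n-v}+\frac1{n_x-v}+\frac1{u-n_+ +v}\right)^{-1},$$
with $H=0$ if a denominator vanishes. Thus $H$ is within a factor four of the smallest part of the Venn diagram. Let $H_\infty\ge H$ be the same expression without its last term. Substituting $v=jn_+/(1+j)$ shows that (1) equals $\phi'(v)^2H_\infty/\tau$.

The MLE of [1] sees each hash function through a triple $(r_k,m_k,[y_k\in X])$. Here $r_k$ and $m_k$ count the elements of $[u]$ and of $X$ that $h_k$ places below $y_k$. We call an estimator *per-hash* if it depends only on these triples and on $u,n_x,n$. The classical estimator and all estimators of [1] are per-hash.

The triples do not record which elements were counted. But once one hash function has shown that an element is inside or outside $Y$, a second report of that fact tells us nothing, and counting it again adds noise. We therefore pool the hash functions and count each element once.

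### 1.1 Results

Throughout, let
$$q=(1+1/n)^{-(K-1)},\qquad p=1-q,\qquad \rho=q/p.$$
Bernoulli's inequality gives $\rho\le n/(K-1)$ and $p\le (K-1)/(n+1)$. Our asymptotic statements concern sequences of instances with
$$u\ge2n\quad\text{and}\quad pqH\to\infty.\tag{A}$$
The second condition is equivalent to $1\ll\sqrt{\rho H}\ll H$, and implies $\rho\sim1/(e^\tau-1)$. If $H=\Theta(n)$, it asks only that $K\to\infty$ and $\ln n-K/n\to\infty$.

1. **A bound for finite $K$** (Theorem 1). For $K\ge3$ and $u\ge2n$, we give an exactly unbiased estimator of $v$ with variance at most $\rho H+O(\rho+\rho^2)$, where the implied constant is absolute. A faster version works for every $u$, with $H_\infty$ in place of $H$.
2. **A smaller variance** (Theorem 2). We give an exactly unbiased estimator of $j$ whose variance under (A) is at most
$$(1+o(1))\,\frac{\phi'(v)^2H}{e^\tau-1}.$$
This is at most $(1+o(1))\,\tau/(e^\tau-1)$ times (1).
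3. **Optimality** (Theorem 3). Under (A), no estimator, biased or not, has a smaller leading constant in the local minimax sense. Every per-hash estimator is worse by a factor of at least $(1-o(1))(e^\tau-1)/\tau$.

For $K\ll n$ the factor tends to 1. In that case our results show that (1), corrected for a finite universe, is optimal and can be reached without bias.

#### 1.1.1 *Fewer Hash Values for the Same Precision*

The asymptotic variance ratio is as follows. The simulation in [1, Fig. 5] has $\tau=1$.

| $\tau=K/n$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\tau/(e^\tau-1)$ | 0.77 | 0.58 | 0.31 | 0.16 | 0.034 |

Equivalently, $n\ln(1+K/n)$ pooled values do the work of $K$ values used per-hash. The gap is widest when the overlap is wanted exactly. For $u\ge2n$ and $H\to\infty$, we need only $(1+o(1))\,n\ln H$ values, while per-hash estimators need $\Omega(nH)$ (Section 4.2).

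## 2 BACKGROUND AND RELATED WORK

### 2.1 Estimators for MinHash

Li and König [10] and Ertl [6] improve on collision counting by using the set sizes and recording which of the two minima is smaller. On MinHash with known sizes, these are per-hash estimators.

Kang, Hood and Wong [8] recently analysed two unbiased linear versions of Minner. They lower the variance by changing the sketch to use circulant permutations. Their approximate formulas give a factor of roughly $1-K/(2u-n)$, which tends to 1 when $K\ll u$. Our gain does not vanish in a large universe, and needs no change of sketch.

### 2.2 Alternative sketches and sampling

The closest earlier formula is due to Li and Church [9]. For sketches of bottom-$k$ type, they derive an MLE with known margins and approximate its variance by $H$ times the odds against an element being sampled. Our leading term has this form. We show that $K$ independent minima also attain it, and we add exact unbiasedness, a finite-sample bound and a lower bound for all estimators.

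Several of our tools are classical. Basu [2] showed the benefit of discarding repeats in a sample. Cohen and Kaplan [4] use known hash values to learn about unsampled items. Predicting the last draw from the earlier ones, and then averaging over orders, goes back to Des Raj [13], Murthy [12] and Mickey [11]. Our lower bound uses a lattice form of the van Trees inequality [7]; see [14] for Hellinger versions and the cosine prior.

## 3 THE ESTIMATORS

We first reduce the sketch to two random samples. We then define and analyse the overlap estimator, and finally convert it to Jaccard similarity.

We write $[P]$ for the indicator of $P$, and $\|Z\|=(EZ^2)^{1/2}$. We use two published facts.

* **(F1)** A hypergeometric variable is distributed as a sum of independent indicators [15]. Hence, if its variance is $\sigma^2$, its fourth central moment is at most $3\sigma^4+\sigma^2$.
* **(F2)** When balls are thrown independently into bins, the indicators $I_l$ of the bins being occupied are negatively associated [5]. In particular, $E\prod f_l(I_l)\le\prod Ef_l(I_l)$ for nonnegative nonincreasing functions $f_l$.

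### 3.1 Pooled Estimator

The sketch certifies some members and some non-members of $Y$:
$$S_1=\{y_1,\dots,y_K\},\qquad S_2=\{x\in[u]:h_k(x)<h_k(y_k)\text{ for some }k\}.$$
Let $s_i=|S_i|$ and $C_i=|S_i\cap X|$.

**Proposition 1.** *For fixed hash functions without ties, a set $Y'$ of size $n$ has the same sketch as $Y$ exactly when $S_1\subseteq Y'$ and $S_2\cap Y'=\emptyset$. For random hash functions, the law of $(s_1,s_2)$ depends only on $u,n,K$. Given $(s_1,s_2)$, the sets $S_1$ and $S_2$ are independent uniform subsets of $Y$ and $[u]\setminus Y$ of those sizes.*

*Proof.* The element $y_k$ minimizes $h_k$ on $Y'$ exactly when $Y'$ contains it and contains nothing with a smaller hash. This proves the first claim. The law of the hash functions is invariant under relabelling $[u]$, which proves the second. The relabellings that preserve $Y$ act transitively on the pairs $(S_1,S_2)$ of given sizes, which proves the third. ∎

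The two populations have sizes $N_1=n$ and $N_2=u-n$. They contain $\theta_1=v$ and $\theta_2=n_x-v$ elements of $X$. Define
$$H_i=\frac{\theta_i(N_i-\theta_i)}{N_i},\qquad \rho_i=\frac{N_i-s_i}{s_i},\qquad\kappa_i=\rho_i(1+\rho_i).$$
Then $1/H=1/H_1+1/H_2$, or equivalently $H=\min_{\lambda\in[0,1]}\left(\lambda^2H_1+(1-\lambda)^2H_2\right)$.

Each sample gives an estimate of $v$. The best weights for combining them depend on $v$, and estimating the weights from the same samples creates bias. We avoid this by leaving one element out of each sample.

**Definition 1 (Pooled Estimator).** *If $s_1=N_1$ or $s_2=N_2$, let $T_v$ be the exact overlap, $C_1$ or $n_x-C_2$ respectively. Otherwise, if $s_2=0$, let $T_v=nC_1/s_1$. In all other cases, take independent bits $\xi_1,\xi_2$ with $\Pr[\xi_i=1]=C_i/s_i$, and put*
$$c_i=C_i-\xi_i,\qquad D_i=c_i+(N_i-s_i+1)\xi_i,$$
$$\hat V_i=\kappa_i\frac{(c_i+1)(s_i-c_i)}{s_i},\qquad w=w(c_1,c_2)=\frac{\hat V_2}{\hat V_1+\hat V_2}.$$
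*Then*
$$T_v=E_\xi\left[wD_1+(1-w)(n_x-D_2)\right].$$

The expectation is a sum of at most four terms, so no extra randomness is needed.

Finding $s_2$ requires looking at elements outside $X$. The next version avoids this. It is the limit of $T_v$ in an infinite universe.

**Definition 2 (Fast Pooled Estimator).** *If $s_1=n$, let $T_v^\infty=C_1$. Otherwise let $Q=\prod_k(1-h_k(y_k))$, define $w$ using $\rho_2=Q/(1-Q)$ and $\hat V_2=\rho_2(1+\rho_2)(c_2+1)$, and put*
$$T_v^\infty=E_{\xi_1}\Big[w(c_1,C_2)D_1+\big(1-w(c_1,C_2)\big)(n_x-C_2)-\big(1-w(c_1,C_2-1)\big)\rho_2C_2\Big].$$

### 3.2 Analysis

The sets $X$ and $Y$ are fixed, and all expectations are over the hash functions.

**Theorem 1.** *Let $K\ge3$. If $u\ge2n$, then $ET_v=v$ and*
$$\operatorname{Var}T_v\le\rho H+500\,\rho(1+\rho).$$
*For every $u$, the same holds for $T^\infty_v$ with $H_\infty$ in place of $H$.*

Under (A) the second term is negligible, since $1+\rho=1/p=o(H)$. We have not optimized the constant 500, but Section 4.2 shows that the order of this term cannot be improved.

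The main step is to show that estimating the weights costs little. When $1\le s_i<N_i$, let $e_i=N_iC_i/s_i-\theta_i$ be the error of the plain estimate of $\theta_i$. Given the sample sizes, $e_1$ and $e_2$ are independent and centred, with variances
$$V_i=\rho_iH_i\frac{N_i}{N_i-1}\in\left[\rho_iH_i,\ \rho_iH_i+\rho_i/2\right].\tag{2}$$
The upper bound uses $H_i\le N_i/4$ and $N_i\ge2$.

**Proposition 2.** *Condition on sample sizes with $1\le s_i<N_i$. Let $V=\min_\lambda(\lambda^2V_1+(1-\lambda)^2V_2)$ and $\kappa=\max_i\kappa_i$. Then $ET_v=v$ and $\operatorname{Var}T_v\le V+12\kappa$.*

*Proof.* Draw each sample one element at a time, and let $\xi_i$ indicate whether the last element of sample $i$ lies in $X$. Given $C=(C_1,C_2)$, these bits have the law in Definition 1. Given $c=(c_1,c_2)$ instead, they are independent with means $(\theta_i-c_i)/(N_i-s_i+1)$. Hence $\varepsilon_i=D_i-\theta_i$ satisfies
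$$E[\varepsilon_i\mid c]=0,\qquad E[\varepsilon_i\mid C]=e_i.$$
We have $T_v-v=E[w\varepsilon_1-(1-w)\varepsilon_2\mid C]$, and $w$ is a function of $c$. So $T_v$ is unbiased.

Put $W=V_1+V_2$. If $W=0$, both $\varepsilon_i$ vanish and we are done. Otherwise let $\lambda=V_2/W$, so that $\lambda V_1=(1-\lambda)V_2=V\le W/4$. Split $T_v-v=L+R$, where
$$L=\lambda e_1-(1-\lambda)e_2,\qquad R=E[(w-\lambda)(\varepsilon_1+\varepsilon_2)\mid C].$$
Then $EL^2=V$. Write $r=\max_i\rho_i$ and $\eta=(e_1^2+e_2^2)^{1/2}$. Note that $\kappa=r(1+r)$, so $r\le\min\{\kappa,\sqrt\kappa\}$.

*The weight.* The function $f_i(z)=z(N_i-z)/N_i$ is 1-Lipschitz on $[0,N_i]$. It satisfies $f_i(\theta_i)=H_i$ and $\rho_if_i(\theta_i+e_i)=\kappa_ig_i$, where $g_i=C_i(s_i-C_i)/s_i$. For either value of $\xi_i$,
$$\kappa_ig_i\le\hat V_i\le\kappa_i(g_i+1).\tag{3}$$
Together with (2), this gives $|\hat V_i-V_i|\le\rho_i|e_i|+\kappa_i$. Since $w\hat V_1=(1-w)\hat V_2$,
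$$W(w-\lambda)=w(V_1-\hat V_1)-(1-w)(V_2-\hat V_2).$$
Therefore
$$|w-\lambda|\le\min\{1,\ (r\eta+\kappa)/W\}.\tag{4}$$

*The cross term.* Conditioning on $c$ gives $E[LR]=E[(w-\lambda)U]$, where $U=\lambda U_1-(1-\lambda)U_2$ and
$$U_i=E[e_i\varepsilon_i\mid c]=(1+\rho_i)(\theta_i-c_i)\left(1-\frac{\theta_i-c_i}{N_i-s_i+1}\right).$$
Each $U_i$ is nonnegative, has mean $Ee_i^2=V_i$, and is a $(1+\rho_i)$-Lipschitz function of $c_i$ on its support. Also
$$\operatorname{Var}c_i=\frac{(s_i-1)(N_i-s_i+1)}{s_i(N_i-s_i)}\operatorname{Var}C_i\le2\operatorname{Var}C_i,$$
so $\operatorname{Var}U_i\le2V_i$. As $U_1$ and $U_2$ are independent, we get $EU=0$, $EU^2\le2V$ and $E|U|\le2V$. By (4) and Cauchy–Schwarz,
$$|E[LR]|\le\frac{r\sqrt{W}\sqrt{2V}+2\kappa V}{W}\le\frac r{\sqrt2}+\frac\kappa2\le1.21\,\kappa.$$

*The remainder.* Since $\varepsilon_i-e_i=(N_i-s_i)(\xi_i-C_i/s_i)$,
$$R=E[w-\lambda\mid C]\,(e_1+e_2)+\sum_i(N_i-s_i)\operatorname{Cov}(w,\xi_i\mid C).\tag{5}$$
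If $g_i=0$, the $i$th covariance is zero. Otherwise, by (3), flipping $\xi_i$ changes $\ln\hat V_i$ by at most $1/g_i$. It then changes $w$ by at most $1/(4g_i)$, because $|\partial w/\partial\ln\hat V_i|=w(1-w)$. As $\operatorname{Var}(\xi_i\mid C)=g_i/s_i$, the sum in (5) has absolute value at most $(\rho_1+\rho_2)/4\le\sqrt\kappa/2$.

By (F1), $Ee_i^4\le3V_i^2+(1+r)^2V_i$. Hence
$$E[\eta^2(e_1+e_2)^2]=Ee_1^4+Ee_2^4+2V_1V_2\le3W^2+(1+r)^2W.$$
By (4), the first term of (5) therefore has norm at most
$$\min\left\{\sqrt W,\ \sqrt3\,r+2\kappa/\sqrt W\right\}\le2.53\sqrt\kappa,$$
where we use the second entry when $\sqrt W>2.53\sqrt\kappa$. Thus $\|R\|\le3.03\sqrt\kappa$, and
$$\operatorname{Var}T_v\le V+2.42\kappa+3.03^2\kappa\le V+12\kappa.\qquad∎$$

It remains to average over the sample sizes.

**Proposition 3.** *Let $B$ be a sum of $m$ independent or negatively associated indicators, each of mean $P>0$. Then*
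$$E\frac{m-B}{B+1}\le\frac{1-P}{P},\qquad E\frac{(m+1)(m-B)}{(B+1)(B+2)}\le\frac{1-P}{P^2}.$$

*Proof.* We may assume $m\ge1$. For $x\in[0,1]$ we have $(m-B)x^B=\sum_l(1-I_l)\prod_{l'\ne l}x^{I_{l'}}$. The product inequality in (F2) gives
$$E[(m-B)x^B]\le m(1-P)\big(1-P(1-x)\big)^{m-1}.$$
Integrate over $[0,1]$ against $1$ and against $1-x$. The two integrals of the last factor are at most $1/(mP)$ and $1/(m(m+1)P^2)$. ∎

*Proof of Theorem 1.* Unbiasedness holds given any sample sizes, so the variance is the mean of the conditional variances. Note that $\rho(1+\rho)=q/p^2$.

*The first sample.* The $y_k$ are independent and uniform in $Y$. Given $y_1$, apply Proposition 3 with $B=s_1-1$, $m=n-1$ and $1-P=(1-1/n)^{K-1}\le q$. Using $s_1+1\le2s_1$, we get
$$E\rho_1\le\rho,\qquad E\kappa_1\le2q/p^2.\tag{6}$$

*The second sample.* Given the hash values on $Y$, each other element lies in $S_2$ independently with probability $1-Q$. Here $Q=\prod_k(1-h_k(y_k))=e^{-G/n}$, with $G\sim\mathrm{Gamma}(K,1)$. Let
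$$F(x)=E\frac1{e^{G/x}-1}=\sum_{l\ge1}\Big(\frac x{x+l}\Big)^K<\infty.$$
The function $(1+F(x))/x=E[1/(x(1-e^{-G/x}))]$ decreases in $x$. Hence
$$F(n)=\Big(\frac n{n+1}\Big)^K(1+F(n+1))\le q\,(1+F(n)),$$
which says that $E[Q/(1-Q)]\le\rho$.

Next, $1/(1-e^{-z})\le1+1/z$ and a change of variable give
$$E\frac{Q}{(1-Q)^2}\le E\Big[e^{-G/n}\Big(1+\frac nG\Big)^2\Big]=\Big(\frac n{n+1}\Big)^K\Big\|1+\frac{n+1}G\Big\|^2\le\frac{6q}{p^2}.$$
The last step uses $\|1/G\|\le\sqrt2/(K-1)$, valid for $K\ge3$, and $(n+1)/(K-1)\le1/p$. Since $(s_2+1)(s_2+2)\le6s_2^2$ for $s_2\ge1$, Proposition 3 now yields
$$E\frac{N_2-s_2}{s_2+1}\le\rho,\qquad E[\kappa_2;\ s_2\ge1]\le36q/p^2.\tag{7}$$

*Combining.* When $s_2\ge1$,
$$\rho_2H_2=\frac{N_2-s_2}{s_2+1}H_2+\frac{\rho_2H_2}{s_2+1}\le\frac{N_2-s_2}{s_2+1}H_2+\frac{\kappa_2}4.$$
By (2) and Proposition 2, for any fixed $\lambda\in[0,1]$ the conditional variance is then at most
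$$\lambda^2\rho_1H_1+(1-\lambda)^2\frac{N_2-s_2}{s_2+1}H_2+13(\kappa_1+\kappa_2).$$
This also holds, trivially, if some $s_i=N_i$. Choose the $\lambda$ that attains $H$. By (6) and (7), the event $s_2\ge1$ contributes at most $\rho H+494q/p^2$.

The event $s_2=0$ has probability $(n/u)^K\le2^{-K}$ and is independent of $s_1$. On it the conditional variance is at most $n\rho_1/2$. It contributes at most $2^{-K}n\rho\le n\rho/(K-1)\le q/p^2$. This proves the claim for $T_v$.

*The fast version.* Add more and more dummy elements, with independent hashes, to the universe. Then $s_1,C_1,C_2$ are unchanged and $H\to H_\infty$. Almost surely, $s_2\to\infty$ and $\rho_2\to Q/(1-Q)$, so $T_v\to T_v^\infty$. The second moments are bounded, so the mean passes to the limit. The variance bound follows from Fatou's lemma. ∎

**Remark (bottom-$K$).** The bound for $T_v$ also holds for bottom-$K$ sketches, which [1] lists among its open problems. Assume $3\le K\le n\le u/2$, and replace $\rho$ by $(n-K+1)/(K-1)$. Let $S_1$ be the stored elements, and let $S_2$ be the other elements hashing below the largest stored hash $P\sim\mathrm{Beta}(K,n-K+1)$. Proposition 1 is unchanged. The remaining inputs to the proof are
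$$\rho_1\le\rho,\qquad E\frac{1-P}P=\rho,\qquad E\frac{1-P}{P^2}=\frac{n\rho}{K-2}\le2\rho(1+\rho),\qquad\Pr[s_2=0]\le2^{-K}.$$

### 3.3 Jaccard Estimator

We first record how the parameters behave in the limit. Since $H\le n$, condition (A) implies $pqn\to\infty$.

**Proposition 4.** *Suppose $u\ge2n$ and $pqn\to\infty$. Then $q\sim e^{-\tau}$ and $p\sim1-e^{-\tau}$. Changing $K$ by $o(pn)$ changes $p$ and $q$ by factors $1+o(1)$. Moreover, $s_i\sim pN_i$ and $N_i-s_i\sim qN_i$ in probability.*

*Proof.* We have $K\ge pn\to\infty$. Also $\tau=O(\log n)$, because $qn\to\infty$. If $z-\tau=o(\min\{1,\tau\})$, then $e^{-z}\sim e^{-\tau}$ and $1-e^{-z}\sim1-e^{-\tau}$. This applies to $z=(K-1+o(pn))\ln(1+1/n)$, which gives the claims about $p$ and $q$.

It also applies to $z=-K\ln(1-1/n)$, and in probability to $z=G/n$, which has mean $\tau$ and variance $K/n^2$. So $s_i$ and $N_i-s_i$ have the stated asymptotic means (given $Q$, for $i=2$), and these tend to infinity. Each is a sum of nonpositively correlated indicators, so its variance is at most its mean. Chebyshev's inequality finishes the proof. ∎

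Applying $\phi$ to an unbiased estimate of $v$ introduces bias. We remove it using the exact expansion
$$j=\phi(z)+\phi'(z)(v-z)+\frac{(1+j)(v-z)^2}{(n_+-z)^2},\qquad z<n_+,\tag{8}$$
which follows from $1+j=n_+/(n_+-v)$. The last term is small, so a few spare hash functions suffice to estimate it.

**Definition 3.** *Let $K\ge3$ and $b=\lceil pn(pqn)^{-1/3}\rceil$. If $b<3$ or $K<7b+4$, let $T_j$ be the classical estimator. Otherwise compute the following from disjoint groups of hash functions:*

* *$A_1,\dots,A_7$, each the estimator $T_v$ on $b$ functions;*
* *$J$, the classical collision indicator of one function;*
* *$T$, the estimator $T_v$ on the remaining functions.*

*Let $Z$ be the median of $A_1,\dots,A_5$, clipped to $[0,\min\{n_x,n\}]$, and put*
$$T_j=\phi(Z)+\phi'(Z)(T-Z)+\frac{(1+J)(A_6-Z)(A_7-Z)}{(n_+-Z)^2}.$$

**Theorem 2.** *For $K\ge3$ and $u\ge2n$, we have $ET_j=j$. Under (A),*
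$$\operatorname{Var}T_j\le(1+o(1))\frac{\phi'(v)^2H}{e^\tau-1}.$$

*Proof.* The classical estimator is unbiased. In the other case, independence and (8) give $E[T_j\mid Z]=j$.

Under (A) we have $b\ge(pqn)^{2/3}\to\infty$ and $b=o(pn)$, so the classical case eventually does not occur. Theorem 1 and Proposition 4 give $\operatorname{Var}T\le(1+o(1))\rho H$ and
$$\nu:=\operatorname{Var}A_1=O(nH/b+n^2/b^2)=o(n^2).$$
If $|Z-v|>x$, then three of $A_1,\dots,A_5$ err by more than $x$. This has probability at most $10(\nu/x^2)^3$, so $E(Z-v)^4=O(\nu^2)$. Conditioning on $Z$ and using $n_+-Z\ge n_+/2$, we obtain
$$\operatorname{Var}T_j\le E[\phi'(Z)^2]\operatorname{Var}T+O(\nu^2/n_+^4).$$
The ratio $\phi'(Z)/\phi'(v)$ is at most 4 and tends to 1 in probability. Hence $E[\phi'(Z)^2]\sim\phi'(v)^2$.

Since $\phi'(v)\ge1/n_+$ and $n_+\ge n$, it remains to show $\nu^2=o(n^2\rho H)$. Let $\delta=n/(b^2\rho)\le(pqn)^{-1/3}$. Then
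$$\frac{\nu^2}{n^2\rho H}=O\left(\delta+\delta^2\rho/H\right)\to0.\qquad∎$$

## 4 LOWER BOUNDS

An estimator may now be any function of $X$, $u$, $n$, the sketch, the complete hash functions and private randomness. A constant estimator is perfect at one overlap, so we consider a small window of overlaps.

**Theorem 3.** *Assume (A), and let $\Delta=o(H)$ be a positive integer. Define the risk of an overlap estimator as its largest mean squared error over the sets $Y'$ of size $n$ with $\big||X\cap Y'|-v\big|<\Delta$.*

1. *If $\Delta\gg\sqrt{\rho H}$, every estimator has risk at least $(1-o(1))H/(e^\tau-1)$.*
2. *If $\Delta\gg\sqrt{H/\tau}$, every per-hash estimator has risk at least $(1-o(1))H/\tau$.*

*For Jaccard estimators, both bounds hold after multiplication by $\phi'(v)^2$.*

Such windows exist, since $\rho=o(H)$ and $\tau H\ge pH\to\infty$. Every part of the Venn diagram has size at least $H$. So $H_1$, $H_2$, $H$ and $\phi'$ vary by factors $1+o(1)$ across the window, and Theorems 1 and 2 match part 1.

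### 4.1 Analysis

The overlap is an integer, so we replace Fisher information by $d(P,P')=4\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2$. This multiple of the squared Hellinger distance is at most 8, and is subadditive over products.

**Proposition 5.** *Let $P_l$, for integers $|l|<\Delta$, be laws on a finite set, with $d(P_l,P_{l+1})\le I$ for consecutive indices. Under the prior $\Delta^{-1}\cos^2(\pi l/2\Delta)$, every estimator $T$ of $l$ has mean squared error*
$$\mathcal R\ge\frac1{I+\pi^2/\Delta^2}-\frac14.$$

*Proof.* Let $\psi_l$ be the square root of the prior, and let $f_l(\omega)=\psi_l\sqrt{P_l(\omega)}$. Set both to zero for $|l|\ge\Delta$. We have $\sum\psi_l^2=1$ and $\sum\psi_l\psi_{l+1}=\cos(\pi/2\Delta)$. Hence
$$\sum_{l,\omega}(f_{l+1}-f_l)^2\le2-2\cos(\pi/2\Delta)(1-I/8)\le\tfrac14(I+\pi^2/\Delta^2).$$
Summation by parts gives $\sum_{l,\omega}(T-l-\frac12)(f_{l+1}^2-f_l^2)=1$. Also
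$$\sum_{l,\omega}(T-l-\tfrac12)^2(f_{l+1}+f_l)^2\le2\sum_{l,\omega}(T-l-\tfrac12)^2(f_{l+1}^2+f_l^2)=4\mathcal R+1.$$
The claim follows from Cauchy–Schwarz. ∎

**Proposition 6.** *Let $P$ and $P'$ be the hypergeometric laws for $s<N$ draws from $N$ items, of which $\theta$ and $\theta+1$ respectively are marked. Put $h=\theta(N-\theta)/N$ and $g=(1-s/N)h$. If $g\ge1$, then*
$$d(P,P')\le\frac{s}{(N-s)h}\left(1+O(g^{-1/2})\right),$$
*with an absolute implied constant.*

*Proof.* Let $t=s/N$. For $c$ in the support of either law, define the nonnegative numbers
$$\alpha=1-\frac c{\theta+1},\qquad\beta=1-\frac{s-c}{N-\theta}.$$
Both $\alpha P'(c)$ and $\beta P(c)$ equal $\binom\theta c\binom{N-\theta-1}{s-c}/\binom Ns$. Since $(\theta+1)\alpha+(N-\theta)\beta=N+1-s$, we have $\max\{\alpha,\beta\}\ge1-t$. Put
$$y=\frac{|P(c)-P'(c)|}{P(c)+P'(c)}=\frac{|\alpha-\beta|}{\alpha+\beta},\qquad z=\frac{|\alpha-\beta|}{1-t}.$$
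From $(\alpha+\beta)(1+y)=2\max\{\alpha,\beta\}$ we get $y\le z(1+y)/2\le z$. Therefore
$$1-\sqrt{1-y^2}\le\frac{y^2(1+y^2)}2\le\frac{z^2(1+y)^2(1+y^2)}8\le\frac{z^2(1+7y)}8\le\frac{z^2+7z^3}8.$$
As $(\sqrt P-\sqrt{P'})^2=(P+P')(1-\sqrt{1-y^2})$, this gives $d(P,P')\le E[z^2+7z^3]$, with $c$ drawn from $(P+P')/2$.

Let $\mu=s(\theta+1)/(N+1)$. Then
$$|\alpha-\beta|=\frac{(N+1)\,|c-\mu|}{(\theta+1)(N-\theta)}\le\frac{|c-\mu|}h,$$
so $z\le|c-\mu|/g$. Under either law, the mean of $c$ is within $t$ of $\mu$, and the variance is $\sigma^2\le t(1-t)(h+2)$. Thus $E(c-\mu)^2\le t(g+2)$. By (F1) and Cauchy–Schwarz, the third absolute central moment is at most $\sigma^2\sqrt{3\sigma^2+1}$. Thus $E|c-\mu|^3=O(tg^{3/2})$. Together these give $d(P,P')\le(t/g)(1+O(g^{-1/2}))$. ∎

*Proof of Theorem 3.* Draw an overlap $v'=v+l$ from the prior of Proposition 5. Then draw $Y'$ uniformly among the sets of size $n$ with that overlap. It suffices to bound the Bayes risk.

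*Part 1.* By Proposition 1, the posterior given the hash functions and the sketch is the prior conditioned on $S_1\subseteq Y'$ and $S_2\cap Y'=\emptyset$. The number of such sets with a given overlap depends on the data only through $(s_1,s_2,C_1,C_2)$. So the Bayes estimator is a function of these four counts.

The sizes $(s_1,s_2)$ are independent of $v'$, and we condition on them. By Proposition 4, with probability $1-o(1)$ they satisfy $\rho_i\sim\rho$ and $(1-s_i/N_i)H_i\ge(1-o(1))qH\to\infty$. The counts $C_1,C_2$ are independent and hypergeometric. Raising $v'$ by one changes each $\theta_i$ by one. By Proposition 6 we may take, uniformly over the window,
$$I=(1+o(1))\left(\frac1{\rho H_1}+\frac1{\rho H_2}\right)=\frac{1+o(1)}{\rho H}.$$
Since $\Delta^2\gg\rho H\to\infty$, Proposition 5 gives risk at least $(1-o(1))\rho H$.

*Part 2.* For fixed $Y'$ the triples are independent, and their law depends on $Y'$ only through $v'$. Each triple is the statistic $(s_2,C_2,C_1)$ of a sketch with one hash function, for which $s_1=1$. The law of $r_k$ does not depend on $v'$. It satisfies $Er_k=N_2/(n+1)$ and
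$$\Pr[r_k>N_2/\sqrt n]\le(1-n/u)^{N_2/\sqrt n}\le e^{-\sqrt n/2}.$$
Condition on $r_k$, and apply Proposition 6 when $r_k\le N_2/\sqrt n$. For all $K$ triples together, we may take
$$I=K\left((1+o(1))\Big(\frac1{nH_1}+\frac{Er_k}{N_2H_2}\Big)+8e^{-\sqrt n/2}\right)=(1+o(1))\frac\tau H,\tag{9}$$
where we used $H\le n$. Since $H/\tau\ge H/(e^\tau-1)\to\infty$, Proposition 5 gives the claim.

*Jaccard similarity.* Clip a Jaccard estimate to $[\phi(v-\Delta),\phi(v+\Delta)]$, which cannot increase its error, and apply $\phi^{-1}$. This gives an overlap estimator, and $\phi'\sim\phi'(v)$ throughout the window. ∎

### 4.2 Beyond condition (A)

*Exact recovery.* Suppose $u\ge2n$ and $H\to\infty$. If $\tau-\ln H\to\infty$, then $qH\le He^{-(K-1)/(n+1)}\to0$. Theorem 1 gives $\operatorname{Var}T_v\to0$, so rounding $T_v$ returns $v$ with probability $1-o(1)$. On the other hand, (9) used only $u\ge2n$ and $H\to\infty$. So if $K=o(nH)$, a per-hash estimator cannot distinguish $v$ from $v+1$ with constant advantage.

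*The second term of Theorem 1 is needed.* Suppose $u\ge2n$ and $pqn\to\infty$, and take $n_x=\lfloor1/p\rfloor=o(n)$. Put equal prior weight on the overlaps $0$ and $n_x$, both of which have $H=0$. As above, only the four counts matter. For typical sample sizes, $C_1=C_2=0$ has probability at least $q/5$ under either overlap. Indeed, this probability is $(1+o(1))q$ if $p>1/2$, and at least $(1-(1+o(1))p)^{1/p}$ otherwise. Hence every estimator has mean squared error $\Omega(qn_x^2)=\Omega(\rho(1+\rho))$ on some instance with $H=0$.

## 5 IMPLEMENTATION DETAILS

As in [1], sort $X$ once under each hash function. Then, for each stored set:

1. Remove duplicates from $y_1,\dots,y_K$ and look them up in $X$. This gives $s_1$ and $C_1$.
2. For each $k$, walk through the $k$th sorted list and mark the elements with hash below $h_k(y_k)$. The number of distinct marked elements is $C_2$.
3. Compute $Q$ and evaluate Definition 2.

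Each walk visits $(n_x-v)/(n+1)$ elements in expectation. With hash tables and unit-cost arithmetic, $T_v^\infty$ takes expected time $O(K(1+n_x/n))$ per stored set. This is $O(K)$ when $n_x=O(n)$.

The estimator $T_v$ also needs $s_2$. This number is determined by the sketch and does not depend on the query, so it can be computed once and cached.

## 6 CONCLUSION

Counting each certified element once replaces the factor $1/\tau$ in the variance of [1] by $1/(e^\tau-1)$. Under (A) this is the best that a MinHash sketch allows, and it is reached without bias. Our results are theoretical. We have not measured recall, and the constant in Theorem 1 is too large to predict the gain on small sets.

## 7 OPEN PROBLEMS

1. What is the best constant in the second term of Theorem 1?
2. What is the exact minimax risk when $pqH$ stays bounded?
3. How much does pooling help for $b$-bit or weighted MinHash?
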